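\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Weighted majorities need not be optimal\\ in NICD with erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Non-Interactive Correlation Distillation (NICD) with erasures} one maximizes $\E|f(z)|$ over unbiased Boolean functions of $n$ bits, where each bit survives with probability $p$. The known maximizers, and the known counterexamples to the optimality of majority, are weighted majorities. We ask whether some weighted majority is always optimal, and show that the answer is no. For an absolute constant $C$, any fixed $\Lambda$ and all large $n$, none is optimal when $Cn^{-2}\le p\le\Lambda/n$. For $p\le n^{-2}$ and large $n$, one is optimal exactly when $n$ is not divisible by $4$. In that range, if $n\equiv2\pmod 4$, the maximizer is majority with ties broken by the rank sum. If $4\mid n$, no maximizer satisfies $f(-x)=-f(x)$. This loss of symmetry already occurs for $n=12$ and $p\le1/500$, where it can be checked by hand. The case of fixed $p<1/2$ and $n\to\infty$ remains open.
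\end{abstract}

\section*{A short preface}
Ivanisvili and Xie \cite{IX} showed that majority can lose in NICD with erasures, and that for odd $n$ it wins when $p$ is close to $0$. The function that beats it on five bits is a weighted majority. So are the functions with which Kamath, Kumar and Manurangsi \cite{KKM} beat it in every odd dimension $n\ge5$. One might conclude that the original conjecture merely had the wrong weights. We show that no choice of weights repairs it. For large $n$, and up to permuting and negating coordinates, the maximizers are as follows.
\begin{center}
\begin{tabular}{l|l|l}
 & $0<p\le n^{-2}$ & $Cn^{-2}\le p\le\Lambda/n$ (Theorem~\ref{thm:window})\\ \hline
$n$ odd & majority \cite{KKM} & never a weighted majority\\
$n\equiv2\pmod4$ & $\sgn\sum_i(n^2-i)x_i$ (Theorem~\ref{thm:even}) & never a weighted majority\\
$n\equiv0\pmod4$ & never an odd function (Theorem~\ref{thm:even}) & never a weighted majority
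\end{tabular}
\end{center}

\section{Problem statement}
A function $f:\{-1,1\}^n\to\{-1,1\}$ is \emph{unbiased} if its mean is zero, and \emph{odd} if $f(-x)=-f(x)$. We write $S(x)=\sum_ix_i$, $t_+=\max(t,0)$ and $\sgn0=0$. For $I\subseteq[n]$, the vector $x_I$ is $x$ with the coordinates outside $I$ replaced by $0$. Sign patterns on a subset of $[n]$ are likewise extended by zeros.

\paragraph{Erasure model.}
Let $x$ be uniform on the cube and let $z=x_I$, where $I$ contains each index independently with probability $p\in(0,1)$. The multilinear extension of $f$ satisfies $f(z)=\E[f(x)\mid z]$. Throughout, $r=p/(1-p)$.

\paragraph{Objective.}
A \emph{maximizer} is an unbiased Boolean function of $n$ bits with the largest value of
\[
\Phi_p(f)=\E|f(z)|.
\]
The problem goes back to Yang \cite{Yang}; see \cite{ODopen}. Its \emph{symmetries} are the permutations and negations of coordinates.

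\paragraph{Weighted majorities.}
These are the functions $\sgn(w\cdot x)$, where $w\cdot x$ does not vanish on the cube. They include all unbiased linear threshold functions $f=\sgn(w\cdot x+\theta)$. Indeed, $f(x)+f(-x)$ has mean zero and does not change sign, so $f$ is odd and $\theta$ can be dropped.

\paragraph{Question.}
Is there, for all $n$ and $p$, a maximizer that is a weighted majority? Is there at least an odd maximizer?

\paragraph{Best replies.}
Let $f$ be unbiased. Call $g:\{-1,0,1\}^n\to[-1,1]$ a \emph{best reply} to $f$ if $g(0)=0$ and $g(z)f(z)=|f(z)|$ for all $z$. Put
\[
F_g(x)=\sum_{\emptyset\ne I\subseteq[n]}r^{|I|-1}g(x_I),\qquad\text{so that}\qquad \E[g(z)\mid x]=p(1-p)^{n-1}F_g(x).
\]

\begin{lemma}\label{lem:exchange}
Let $g$ be a best reply to $f$. If $f(x)=1$, $f(y)=-1$ and $F_g(x)<F_g(y)$, then exchanging the values of $f$ at $x$ and $y$ strictly increases $\Phi_p$.
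\end{lemma}

\begin{proof}
The new function $f'$ satisfies
\[
\Phi_p(f')\ge\E[f'(z)g(z)]=\Phi_p(f)+2^{1-n}p(1-p)^{n-1}\bigl(F_g(y)-F_g(x)\bigr).\qedhere
\]
\end{proof}

\section{A finite counterexample at \texorpdfstring{$n=12$}{n=12}}\label{sec:finite}
Let $n=2m\ge4$ and $\Omega=\{x:S(x)=0\}$. The symbols $\ip\cdot\cdot$ and $\|\cdot\|_1$ refer to counting measure on $\Omega$. A \emph{rule} is a function $h:\Omega\to\{-1,1\}$ with $\ip h1=0$. It defines an unbiased function $f_h$, equal to $h$ on $\Omega$ and to $\sgn S$ elsewhere. We call $h$ \emph{sorted} if $\ip h{x_1}\ge\dots\ge\ip h{x_n}$, and write $\dist(h,h')$ for the number of points where two rules differ. Set
\[
\xi_{ij}=\mathbf 1\{x_i=1,\,x_j=-1\}=\tfrac14(1+x_i-x_j-x_ix_j),\qquad b_i=n+1-2i,\qquad B(x)=\tfrac14\,b\cdot x.
\]
On $\Omega$ we have
\begin{equation}\label{eq:MW}
\sum_{i\ne j}\xi_{ij}=m^2,\qquad \sum_{i<j}\xi_{ij}=\frac{m^2}2+B.
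\end{equation}
Thus $B$ is the centered Mann--Whitney rank-sum statistic, and its values on $\Omega$ lie in $m^2/2+\mathbb Z$. In particular $Z=\{x\in\Omega:B(x)=0\}$ is empty when $m$ is odd. Let $d(h)$ be the number of points of $\Omega$ where $hB<0$, and let
\begin{equation}\label{eq:G}
G(h)=\frac12\sum_{i\ne j}|\ip h{\xi_{ij}}|=\max_D\sum_{(i,j)\in D}\ip h{\xi_{ij}}.
\end{equation}
Here $D$ ranges over sets of ordered pairs of distinct indices. The two expressions agree because the numbers $\ip h{\xi_{ij}}$ sum to zero. By \eqref{eq:MW}, always $G(h)\ge\ip hB$. If $h$ is odd, then $\ip h{\xi_{ij}}=\frac14\ip h{x_i-x_j}$, and so
\begin{equation}\label{eq:odd}
G(h)=\ip hB\le\|B\|_1-d(h)\qquad\text{for odd sorted }h.
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $p\le n^{-2}$. Up to symmetries, every maximizer is $f_h$ for a sorted rule $h$, and so is every function that maximizes $\Phi_p$ among odd functions. Moreover, for all rules,
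\[
\Phi_p(f_h)=c_{n,p}+2^{1-n}p^2(1-p)^{n-2}\bigl(G(h)+R(h)\bigr),\qquad |R(h)-R(h')|\le\frac{p^2n^4}{50}\dist(h,h'),
\]
where $c_{n,p}$ does not depend on $h$.
\end{lemma}

\begin{proof}
Negate coordinates so that $\widehat f(i)\ge0$ for all $i$, and take a best reply with $g(\pm e_i)=\pm1$. Then $|F_g-S|\le\sum_{k\ge2}r^{k-1}\binom nk<1$, so $S(x)>S(y)$ implies $F_g(x)>F_g(y)$. For a maximizer, Lemma~\ref{lem:exchange} then gives $f(x)\ge f(y)$, and unbiasedness forces $f=\sgn S$ off $\Omega$. Within the odd functions, use the exchanges with $y=-x$. Finally, sort by a permutation.

For the formula, start from $\Phi_p(f)=2^{-n}(1-p)^n\sum_zr^{|z|}\bigl|\sum_xf(x)\bigr|$. Here $|z|$ is the size of the support of $z$, and $x$ runs over the completions of $z$. Let $x'$ be $x$ with the erased coordinates negated, so that $S(x)+S(x')=2S(z)$.

If $S(z)>0$, then $f_h(x)+f_h(x')\ge0$, and the reverse holds if $S(z)<0$. Hence the terms with $S(z)\ne0$ add up to $\sum_xf_h(x)\sum_Ir^{|I|}\sgn S(x_I)$. The inner sum vanishes on $\Omega$, so this does not depend on $h$.

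If $S(z)=0$, the completions outside $\Omega$ cancel in pairs. The terms with $|z|=2$ give $2r^2G(h)$, and we call the remaining ones $2r^2R(h)$. A point of $\Omega$ completes $\binom mk^2$ such vectors with $|z|=2k$. Changing one value of $h$ therefore changes $R$ by at most
\[
\sum_{k\ge2}r^{2k-2}\binom mk^2\le\frac{r^2m^4}{4(1-r^2m^2)}\le\frac{p^2n^4}{50}.\qedhere
\]
\end{proof}

For odd sorted rules, an optimal $D$ in \eqref{eq:G} is the transitive tournament $\{(i,j):i<j\}$. We now add two backward arcs to it. Let $M(s,\ell)$ be the number of sign patterns $y$ on $[n]\setminus\{m-1,m,m+1,m+2\}$ with $S(y)=s$ and $B(y)=\ell$. Note that $M(-s,-\ell)=M(s,\ell)$.

\begin{lemma}\label{lem:construct}
Let $m$ be even, $u=M(0,0)$ and $v=M(4,0)+M(0,2)$. There is a rule $h^*$ with
\[
d(h^*)\le u,\qquad G(h^*)\ge\|B\|_1+2\min(u,v-u).
\]
\end{lemma}

\begin{proof}
Put $\sigma=\xi_{m,m-1}+\xi_{m+2,m+1}$. By \eqref{eq:MW} and \eqref{eq:G}, every rule has $G(h)\ge\ip h{B+\sigma}$. By the \emph{pattern} of $x$ we mean $(x_{m-1},x_m,x_{m+1},x_{m+2})$. On these coordinates $b$ equals $(3,1,-1,-3)$.

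Let $h_0(x)$ be the sign of the first nonzero number among $B(x)$, $\sigma(x)-\sigma(-x)$ and $x_{m-1}$. This is an odd rule. Let $\xi$ be either summand of $\sigma$. Negating the $n-2$ coordinates that do not occur in $\xi$ preserves $\Omega\cap\{\xi=1\}$ and sends $B$ to $-1-B$. So $B\ge0$ on exactly half of this set, and
\[
\ip{h_0}\xi=-2\,\#\{x\in Z:\ \xi(x)=1,\ h_0(x)=-1\}.
\]
The points of $Z$ with $\sigma\ge1$ and $h_0=-1$ are those with pattern $({-}{+}{+}{-})$. There are $u$ of them, and each has $\sigma=1$. Hence $\ip{h_0}{B+\sigma}=\|B\|_1-2u$.

At these $u$ points we have $h_0=-1$ and $B+\sigma=1$. The same holds at the $u$ points of $\Omega$ with pattern $({-}{+}{-}{+})$ and $B=-1$. At the $v$ points of $Z$ with pattern $({+}{+}{+}{+})$ or $({+}{+}{-}{-})$ we have $h_0=1$ and $B+\sigma=0$. Obtain $h^*$ by negating $h_0$ at $\min(2u,v)$ of the former $2u$ points and at equally many of the latter $v$. This keeps the mean zero and raises the inner product with $B+\sigma$ by $2\min(2u,v)$.
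\end{proof}

\begin{theorem}\label{thm:twelve}
For $n=12$ and $0<p\le1/500$, no maximizer is odd. In particular, no weighted majority is a maximizer.
\end{theorem}

\begin{proof}
The count in Appendix~A gives $u=8$ and $v=9$. By \eqref{eq:odd}, $G(h^*)\ge G(h)+2$ for every odd sorted $h$. Since $|\Omega|=924$, we have $|R(h^*)-R(h)|\le924\,(144/500)^2/50<2$. Now apply Lemma~\ref{lem:reduce}.
\end{proof}

\section{Related results and conjectures}
Dictators are maximizers for $p\ge\frac12$ \cite{OW}, and majority is asymptotically optimal among functions with small influences \cite{Mossel}. The closest work to ours is \cite{KKM}. For odd $n\ge5$, it proves that $\Maj_n$ is the unique maximizer up to symmetries when $p<2/((n+2)(n-1))$. It also proves that a weighted majority due to Gopi beats $\Maj_n$ when $4/((n-3)^2+6)<p<\frac12$. Theorem~\ref{thm:window} shows that in large dimensions \emph{all} weighted majorities begin to fail within a constant factor of that threshold.

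We borrow three ideas. The expansion by the number of surviving bits is used in \cite{IX}. Measuring gains and errors per point of disagreement is the method of \cite[Section~5]{KKM}. Improving a function at one antipodal pair is how Gopi's example arises from majority.

\begin{remark}
For $f=\sgn(w\cdot x)$, write $w\cdot x=A+A'$ with $A=w\cdot z$. Given $z$, the variable $A'$ is symmetric. So $\sgn(w\cdot z)$ is a best reply, and $\Phi_p(f)=\Pr[|A|>|A'|]$. This is the expression for the noise sensitivity of $f$ that underlies Peres's theorem \cite{Peres}. Restricted to weighted majorities, the erasure problem is therefore the optimization problem of ``Majority is Least Stable''. Our question is whether this restriction loses anything.
\end{remark}

\begin{remark}
Mossel and O'Donnell \cite{MO} asked whether the best odd protocol is a majority in the many-party problem with bit flips and odd $n$. They noted that they knew no counterexample even among all unbiased protocols. Oddness is a convenient way of making every output unbiased, but Theorems~\ref{thm:twelve} and~\ref{thm:even} do not rely on a biased reply. There $\Pr[z=0]\ge\frac12$ and $f(0)=0$, so resetting $g(0)\in[-1,1]$ achieves $\E g=0$ at no cost.
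\end{remark}

\begin{remark}
Our results concern exact maximizers in a given dimension. They do not decide the dimension-free conjecture $\Phi_p(f)\le\frac2\pi\arcsin\sqrt p$ for $p<\frac12$ of \cite{KKM}. We also leave our question open for $n^{-2}<p<Cn^{-2}$, and for fixed $p<\frac12$ with $n\to\infty$.
\end{remark}

\section{For \texorpdfstring{$p\le n^{-2}$}{small p} and large \texorpdfstring{$n$}{n} the answer depends on \texorpdfstring{$n$}{n} modulo 4}
We keep the notation of Section~\ref{sec:finite} and let $n=2m\to\infty$. Expectations are over the whole cube. Put
\[
N=\frac{4\sqrt3}{\pi}\cdot\frac{2^n}{n^2}.
\]
The first lemma is a form of the classical local limit theorem for the rank sum (cf.\ \cite{Takacs}). A proof is included in Appendix~A.

\begin{lemma}\label{lem:llt}
Fix $0\le\alpha<\beta\le1$, and let $J\subseteq[n]$ differ from $[\alpha n,\beta n]\cap\mathbb Z$ in $O(1)$ points. Put $X=\bigl(n^{-1/2}S(x_{J^c}),\,n^{-3/2}B(x_{J^c})\bigr)$. Uniformly in $x_{J^c}$ and in $\ell\in m^2/2+\mathbb Z$,
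\[
2^n\Pr[S=0,\ B=\ell\mid x_{J^c}]=N\Bigl(\psi\bigl(X-(0,\ell n^{-3/2})\bigr)+o(1)\Bigr).
\]
Here $\psi=\psi_{\alpha,\beta}$ is a multiple of a centered Gaussian density on $\mathbb R^2$, and $\psi_{0,1}(0)=1$. In particular, for bounded $\ell$ the set $\{S=0,B=\ell\}$ has $(1+o(1))N$ points, and any bounded collection of coordinates is asymptotically uniform on it.
\end{lemma}

\begin{lemma}\label{lem:upper}
There is an absolute constant $C_1$ such that, for large $n$ and uniformly over sorted rules $h$,
\[
G(h)-\|B\|_1\le
\begin{cases}
-\frac1{10}d(h),& m\text{ odd},\\[2pt]
\min\bigl\{C_1N-\frac1{10}d(h),\ (\frac18+o(1))N\bigr\},& m\text{ even}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Since $h$ is sorted, $\ip h{\xi_{ij}}\ge\ip h{\xi_{ji}}$ for $i<j$. So we can choose an optimal $D$ in \eqref{eq:G} that contains, for each $i<j$, only $(i,j)$, or both orientations, or neither. Let $\mathcal E$ be the set of pairs $i<j$ of the last two kinds, with $s_{ij}=1$ and $s_{ij}=-1$ respectively. Constants are orthogonal to $h$, so
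\[
G(h)=\ip h{B-Y},\qquad Y=\frac14\sum_{(i,j)\in\mathcal E}(x_i-x_j+s_{ij}x_ix_j).
\]
Put $\Delta=\sum_{\mathcal E}(j-i)\ge|\mathcal E|$, and write the linear part of $Y$ as $\frac14y\cdot x$. Then $b\cdot y=2\Delta$.

The vector $b-2y$ lists outdegree minus indegree in the tournament obtained from the transitive one by reversing $\mathcal E$. In any tournament, the squared length of this vector is $|b|^2$ minus $8$ times the number of cyclic triangles \cite{KS}. Hence $|y|^2\le2\Delta$, and
\begin{equation}\label{eq:var}
\E Y^2=\frac{|y|^2+|\mathcal E|}{16}\le\frac{3\Delta}{16},\qquad |b-y|^2\le|b|^2-2\Delta.
\end{equation}
It suffices to treat an arbitrary sequence of rules, and we may pass to subsequences. So assume that $\Delta/n^3$ converges.

\medskip
\noindent\textbf{Case $\lim\Delta/n^3>0$.}
We use the central limit theorem for sampling without replacement \cite{ER}: if $\sum a_i=0$ and $\max|a_i|/|a|\to0$, then $a\cdot x/|a|$ is asymptotically standard normal on $\Omega$. Its variance is $n/(n-1)$. Consequently, if $\sum a_i=0$ and $\max|a_i|\le n$, the mean of $|a\cdot x|$ on $\Omega$ is $\sqrt{2/\pi}\,|a|+o(n^{3/2})$. This applies to $b$ and to $b-y$.

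The quadratic part of $Y$ has mean absolute value at most $(|\mathcal E|/\Pr[\Omega])^{1/2}=O(n^{5/4})$ on $\Omega$. By \eqref{eq:var}, for large $n$,
\[
G(h)\le\|B-Y\|_1\le\|B\|_1-|\Omega|,
\]
which implies all the claimed bounds.

\medskip
\noindent\textbf{Case $\Delta=o(n^3)$.}
For $\theta>0$ define $\Sigma_\theta(W)=2\sum_\Omega(W\sgn B-\theta|B|)_+$. We have
\[
G(h)-\|B\|_1=\ip{h-\sgn B}{B-Y}-\ip{\sgn B}Y.
\]
A point with $hB<0$ contributes $2(Y\sgn B-|B|)$ to the first inner product, and it has $|B|\ge\frac12$. Therefore
\begin{equation}\label{eq:main}
G(h)-\|B\|_1\le-\frac{d(h)}{10}-\ip{\sgn B}Y+\Sigma_{9/10}(Y)+\sum_Z|Y|.
\end{equation}

\emph{The linear term.} On $\Omega\cap\{\xi_{i,i+1}=1\}$, negating the other $n-2$ coordinates sends $B$ to $1-B$. So $\ip{\sgn B}{\xi_{i,i+1}}$ counts the points of this set with $B\in\{0,\frac12\}$. By Lemma~\ref{lem:llt} there are $(\frac14+o(1))N$ of them. As $\sgn B$ is odd, this gives $\ip{\sgn B}{x_i-x_{i+1}}=(1+o(1))N$ uniformly in $i$, and then
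\begin{equation}\label{eq:lin}
\ip{\sgn B}Y=\bigl(\tfrac14+o(1)\bigr)N\Delta.
\end{equation}

\emph{A crude bound for $\Sigma_\theta$.} For every real $W$,
\[
2\sum_{\ell\in m^2/2+\mathbb Z}(W\sgn\ell-\theta|\ell|)_+\le2\int_0^\infty(|W|-\theta t)_+\,dt=\frac{W^2}\theta,
\]
because the sum is a midpoint or right-endpoint sum of a convex nonincreasing function. So if $W$ is a function that does not depend on the coordinates in $J$, Lemma~\ref{lem:llt} gives
\begin{equation}\label{eq:Sigma}
\Sigma_\theta(W)\le\frac N\theta\,\E\Bigl[W^2\Bigl(\sup_{|\ell|\le|W|/\theta}\psi\bigl(X-(0,\ell n^{-3/2})\bigr)+o(1)\Bigr)\Bigr].
\end{equation}
Also $\Sigma_{\theta+\theta'}(W+W')\le\Sigma_\theta(W)+\Sigma_{\theta'}(W')$. A polynomial $W$ of degree at most two is an orthogonal sum of three polynomials, each of which misses one of the three thirds of $[n]$. Apply \eqref{eq:Sigma} and Lemma~\ref{lem:llt} to the pieces. Since each $\psi$ is bounded, there is an absolute constant $C_0$ with
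\begin{equation}\label{eq:crude}
\Sigma_{1/10}(W)\le C_0N\,\E W^2,\qquad \sum_Z|W|\le C_0N(\E W^2)^{1/2}.
\end{equation}

\emph{A sharper bound for $Y$.} Fix an integer $k\ge200C_0$ and divide $[n]$ into $k$ nearly equal intervals. For one of them, $J$, the sum $Y''$ of the monomials of $Y$ that meet $J$ has $\E (Y'')^2\le2\Delta/k$. Thus $\Sigma_{1/10}(Y'')\le N\Delta/100$. Pass to a subsequence on which the position of $J$ is fixed, and put $W=Y-Y''$. We claim that
\begin{equation}\label{eq:indep}
\E[W^2\psi(X)]=\E W^2+o(\Delta).
\end{equation}
Averaging Lemma~\ref{lem:llt} over $x_{J^c}$ shows that $\E\psi(X)\to1$. Since $\psi$ is the Fourier transform of an integrable function, by dominated convergence it suffices to show that
\[
\E[W^2e^{\mathrm i\tau\cdot X}]=(\E W^2+o(\Delta))\,\E e^{\mathrm i\tau\cdot X}
\]
for each fixed $\tau$. Write $\tau\cdot X=\sum t_jx_j$ and $\mu_j=\mathrm i\tan t_j$. Then $\mu_j=O(n^{-1/2})$, and $\mu_j=0$ on $J$. The formula for the second moment under a product measure with means $\mu_j$ is a polynomial identity, so it gives
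\begin{equation}\label{eq:tilt}
\frac{\E[W^2e^{\mathrm i\tau\cdot X}]}{\E e^{\mathrm i\tau\cdot X}}
=W(\mu)^2+\sum_j(1-\mu_j^2)\bigl(\partial_jW(\mu)\bigr)^2+\sum_{i<j}(1-\mu_i^2)(1-\mu_j^2)\widehat W(ij)^2.
\end{equation}
Let $\delta_j$ be the degree of $j$ in $\mathcal E$. The pairs at $j$ have total length at least $\delta_j^2/4$. Hence $\sum\delta_j^2\le8\Delta$ and $|\mathcal E|=O(\sqrt{n\Delta})$. As $\partial_jW(\mu)=\widehat W(j)+O(\delta_jn^{-1/2})$, the two sums in \eqref{eq:tilt} add up to $\E W^2+o(\Delta)$.

At most $2l$ pairs of length $l$ have exactly one end in $J$, so $\mathcal E$ contains $O(\Delta^{2/3})$ pairs with exactly one end in $J$. For all other pairs, $|\mu_i-\mu_j|=O((j-i)n^{-3/2})$. Therefore
\[
|W(\mu)|=|Y(\mu)|=O\bigl(\Delta n^{-3/2}+\Delta^{2/3}n^{-1/2}+|\mathcal E|/n\bigr)=o(\sqrt\Delta),
\]
which proves \eqref{eq:indep}.

The supremum in \eqref{eq:Sigma} is $\psi(X)+O(|W|n^{-3/2})$. Bonami's lemma $\E W^4\le81(\E W^2)^2$ \cite[Chapter~9]{ODbook} gives $n^{-3/2}\E|W|^3=o(\Delta)$. So \eqref{eq:var} and \eqref{eq:indep} yield $\Sigma_{4/5}(W)\le(\frac{15}{64}+o(1))N\Delta$. Since $\frac14-\frac{15}{64}-\frac1{100}>\frac1{200}$, inequality \eqref{eq:main} becomes
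\begin{equation}\label{eq:final}
G(h)-\|B\|_1\le-\frac{d(h)}{10}-\frac{N\Delta}{200}+\sum_Z|Y|.
\end{equation}

\emph{Conclusion.} If $m$ is odd, then $Z$ is empty and we are done. Let $m$ be even. By \eqref{eq:crude}, the last term of \eqref{eq:final} is at most $C_0N\sqrt\Delta$. This proves the first bound with $C_1=50C_0^2$. It also proves the second, unless $\Delta\le(200C_0)^2$.

In that case $Y$ depends on boundedly many coordinates. Its values lie in $\frac14\sum s_{ij}+\mathbb Z$, so $V=Y+c$ is integer-valued for some $|c|\le\min(\frac12,\frac\Delta4)$. Now
\[
G(h)\le\|B-V\|_1=\|B\|_1-\ip{\sgn B}Y+\Sigma_1(V)+\sum_Z|V|.
\]
For integer $V$ we have $|V|+2\sum_{\ell\ge1}(|V|-\ell)_+=V^2$. By Lemma~\ref{lem:llt}, the last two terms therefore total $(\E Y^2+c^2+o(1))N$. With \eqref{eq:var} and \eqref{eq:lin} we get
\[
G(h)-\|B\|_1\le\bigl(c^2-\tfrac\Delta{16}+o(1)\bigr)N\le\bigl(\tfrac18+o(1)\bigr)N.\qedhere
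\]
\end{proof}

\begin{theorem}\label{thm:even}
Let $n$ be a sufficiently large even integer and let $0<p\le n^{-2}$.
\begin{enumerate}
\item[(a)] If $n\equiv2\pmod4$, then $\sgn\sum_i(n^2-i)x_i$ is the unique maximizer up to symmetries.
\item[(b)] If $n\equiv0\pmod4$, then no maximizer is odd. Moreover, as $n\to\infty$ through multiples of $4$ and $pn^2\to0$,
\[
\max_{f\text{ unbiased}}\Phi_p(f)-\max_{f\text{ odd}}\Phi_p(f)=\Bigl(\frac{\sqrt3}\pi+o(1)\Bigr)\frac{p^2}{n^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The stated function is $f_{\sgn B}$. For a sorted rule $h$, Lemma~\ref{lem:upper} gives $G(\sgn B)-G(h)\ge\frac1{10}\dist(h,\sgn B)$. The term $R$ in Lemma~\ref{lem:reduce} changes by at most $\frac1{50}\dist(h,\sgn B)$. So $f_h$ is strictly worse unless $h=\sgn B$.

(b) By Lemma~\ref{lem:llt}, $|Z|\sim N$, and the numbers in Lemma~\ref{lem:construct} satisfy $u\sim N/16$ and $v\sim N/8$. For an odd sorted rule $h$, \eqref{eq:odd} gives
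\[
G(h^*)-G(h)\ge d(h)+\bigl(\tfrac18-o(1)\bigr)N>\tfrac1{50}\bigl(d(h)+u+|Z|\bigr)\ge\tfrac1{50}\dist(h,h^*).
\]
By Lemma~\ref{lem:reduce}, no maximizer is odd.

Now let $pn^2\to0$, and let $h_0$ be an odd rule with $d(h_0)=0$. Then $|R(h)-R(h_0)|=o(d(h)+N)$ uniformly in $h$. By \eqref{eq:odd}, the maximum of $G+R-R(h_0)$ over odd rules is $\|B\|_1+o(N)$. By Lemmas~\ref{lem:construct} and~\ref{lem:upper}, its maximum over all rules is $\|B\|_1+(\frac18+o(1))N$. Multiply the difference by $2^{1-n}p^2(1-p)^{n-2}$.
\end{proof}

\section{For \texorpdfstring{$Cn^{-2}\le p\le\Lambda/n$}{larger p} and large \texorpdfstring{$n$}{n} no weighted majority is optimal}
Now $n$ has either parity, and the notation of Section~\ref{sec:finite} is no longer in force. Let $f=\sgn(w\cdot x)$. After a symmetry and a small perturbation of the weights, we may assume that $w_1>\dots>w_n>0$ and that $w\cdot z\ne0$ for all nonzero $z\in\{-1,0,1\}^n$. The erased part of $w\cdot x$ is symmetric given $z$, so $g(z)=\sgn(w\cdot z)$ is a best reply. Write
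\[
F=F_g=\sum_{k\ge1}r^{k-1}T_k,\qquad T_k(x)=\sum_{|I|=k}\sgn(w\cdot x_I).
\]
Here $T_1=S$ and $T_2=\sum_i(n-i)x_i$. Call the triple $(n,p,w)$ \emph{stationary} if
\begin{equation}\label{eq:stat}
(w\cdot x)\,F(x)\ge0\qquad\text{for all }x\in\{-1,1\}^n.
\end{equation}
Since $F$ is odd, a violation of \eqref{eq:stat} at $x$ lets us improve $f$ at the pair $\pm x$, by Lemma~\ref{lem:exchange}. Stationarity forces $F$ to be nearly zero along a hyperplane. The next two lemmas show that its nonlinear terms prevent this.

\begin{lemma}\label{lem:sparse}
There is no sequence of stationary triples with $np\to0$ and $n^2p\to\infty$.
\end{lemma}

\begin{proof}
Suppose there is one. Put $\lambda=nr$ and $\eta=r+\lambda^2$. Then $\lambda\to0$ and $\lambda n\to\infty$, so
\[
\eta=o(\lambda),\qquad \eta=o(\lambda^3n).
\]
Let $L=T_1+rT_2=\sum_i(1+r(n-i))x_i$. We have $|F-L|=O(\lambda^2n)$, and changing one coordinate changes $F-L$ by $O(\lambda^2)$. A \emph{step} is a transposition of two coordinates at distance at most $5$. It changes $F$ by $O(\eta)$.

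We twice use the following \emph{sweep} of a set $U$ of at least $n/2$ coordinates, which is an interval with at most four points removed. Put $\lfloor|U|/2\rfloor$ pluses at the end of $U$ and minuses on the rest of $U$. Then move the pluses to the beginning by steps. The contribution of $U$ to $L$ goes from below $-\lambda n/20$ to above $\lambda n/20$. If the other coordinates contribute $O(1)$ to $L$, then $F$ goes from negative to positive.

\medskip
\noindent\textbf{Short sums of weights.}
Let $d\in\{-1,0,1\}^n$ have at most four nonzero entries. Sweeping the complement of its support, we find $y$ with $-O(\eta)\le F(y-d)<0$. Also $F(y+d)=F(y-d)+2L(d)+O(\lambda^2)$. If $L(d)$ exceeds a large constant times $\eta$, then $F(y+d)>0$, and \eqref{eq:stat} gives $w\cdot d>0$. Hence there is a positive integer $\theta_0=O(\eta/r)=o(n)$ such that, for distinct indices,
\begin{equation}\label{eq:short}
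w_i<w_j+w_k,\qquad\text{and}\qquad w_i+w_j>w_k+w_l\ \text{ if }\ k+l-i-j\ge\theta_0.
\end{equation}

\medskip
\noindent\textbf{Cubic coefficients.}
The functions $T_3$ and $T_4$ are odd, so they have degree at most $3$. By \eqref{eq:short}, each summand of $T_3$ is a majority of three bits, so $\widehat T_3(ijk)=-\frac12$. Averaging first over $x_l$, we see that the coefficient of $x_ix_jx_k$ in $\sgn(w\cdot x_{\{i,j,k,l\}})$ is
\[
\tfrac14\bigl(1-\mathbf 1\{w_i+w_j>w_k+w_l\}-\mathbf 1\{w_i+w_k>w_j+w_l\}-\mathbf 1\{w_j+w_k>w_i+w_l\}\bigr).
\]
Put $q=\lfloor n/40\rfloor$, $I_1=(7q,11q]$, $I_2=(11q,15q]$ and $I_3=(15q,19q]$. For $(i,j,k)\in I_1\times I_2\times I_3$, the numbers $i+k-j$ and $j+k-i$ lie in $[0,n]$, and $i+j-k\le n$. Summing over $l$ and using \eqref{eq:short}, we get, uniformly,
\begin{equation}\label{eq:cubic}
\widehat T_4(ijk)=\tfrac14\bigl(i+j+k-2n+(k-i-j)_+\bigr)+o(n).
\end{equation}

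\medskip
\noindent\textbf{Eight points near the hyperplane.}
Let $a^s$ equal $+1,-1,-1,+1$ on the four quarters of $I_s$. Then $L(a^s)=0$. Number the positions in $I_s$ from $1$ to $4q$. For integers $|\theta|\le\theta_0$, let $c(\theta)$ be the pattern on $I_s$ whose pluses occupy $(q+\theta,3q+\theta]$. For $1\le t\le q$, compare the pluses of $a^s$ at $t$ and $4q+1-t$ with those of $c(\theta)$ at $q+\theta+t$ and $3q+\theta+1-t$. By \eqref{eq:short},
\[
w\cdot c(\theta_0)<w\cdot a^s<w\cdot c(-\theta_0).
\]
Pass from $c(\theta_0)$ to $c(-\theta_0)$ by unit shifts of the block, carrying out each shift one plus at a time. We find patterns $c^s$ and $\tilde c^s$, one step apart, with $w\cdot c^s\le w\cdot a^s\le w\cdot\tilde c^s$. Both have sum zero and agree with $-a^s$ outside $o(n)$ coordinates.

Next put alternating signs on $[1,7q]$, put $a=a^1+a^2+a^3$ on $(7q,19q]$, and sweep $(19q,n]$. By \eqref{eq:stat}, $w\cdot x$ goes from negative to positive. So there are patterns $y$ and $\tilde y$ outside $(7q,19q]$, one step apart, with $w\cdot(y+a)<0<w\cdot(\tilde y+a)$. For $V\subseteq\{1,2,3\}$ put
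\[
x^V=y+\sum_{s\notin V}a^s+\sum_{s\in V}c^s,
\]
and define $\tilde x^V$ in the same way from $\tilde y$ and $\tilde c^s$. Then $w\cdot x^V<0<w\cdot\tilde x^V$, so $F(x^V)\le0\le F(\tilde x^V)$. These two points are at most four steps apart. Hence $F(x^V)=O(\eta)$ for all eight sets $V$.

\medskip
\noindent\textbf{The third difference.}
Let $\mu=\sum_s(a^s-c^s)$. The alternating sum over $V$ annihilates every monomial that misses one of the $I_s$. The terms of $F$ with $k\ge5$ total $O(\lambda^4n)$. Therefore
\[
\sum_V(-1)^{|V|}F(x^V)=\sum_{I_1\times I_2\times I_3}\mu_i\mu_j\mu_k\bigl(r^2\widehat T_3(ijk)+r^3\widehat T_4(ijk)\bigr)+O(\lambda^4n).
\]
Since $\mu$ has sum zero on each $I_s$, both $\widehat T_3$ and the affine part of \eqref{eq:cubic} drop out. Also $|\mu_i|\le2$, and $\mu=2a$ outside $o(n)$ coordinates. Finally, $k>i+j$ forces $i<8q$, $j<12q$ and $k>18q$, and there $a_i=a_j=a_k=1$. So the right side equals
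\[
2r^3\sum_{I_1\times I_2\times I_3}(k-i-j)_++o(\lambda^3n)=(1+o(1))\frac{r^3q^4}{12}.
\]
This has order $\lambda^3n$, while the left side is $O(\eta)=o(\lambda^3n)$. We have a contradiction.
\end{proof}

\begin{lemma}\label{lem:poisson}
There is no sequence of stationary triples with $n\to\infty$ and $np\to\lambda\in(0,\infty)$.
\end{lemma}

\begin{proof}
Suppose there is one. Normalize $w_1=1$ and fix an integer $K>e^\lambda$. Changing a coordinate from $-1$ to $1$ raises $F$ by at least $2$ and at most $2(1+r)^{n-1}\le2K$. For $i<j$, changing $(x_i,x_j)$ from $(-1,1)$ to $(1,-1)$ lowers no $T_k$, as one sees by pairing $I\cup\{i\}$ with $I\cup\{j\}$. It raises $T_2$ by $2(j-i)$, so it raises $F$ by at least $2r(j-i)$.

We use the following comparison. Let $a,a'$ be patterns on the same set of fewer than $n/(2K)$ coordinates. \emph{If replacing $a$ by $a'$ always raises $F$ by more than $2K$, then $w\cdot a'>w\cdot a$.} Indeed, $F(1,\dots,1)\ge n$. So $F(a+y)$ goes from negative to positive as the other coordinates $y$ are changed one at a time from $-1$ to $1$. For some $y$ we have $-2K\le F(a+y)<0<F(a'+y)$, and \eqref{eq:stat} applies.

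\medskip
\noindent\textbf{The weights spread out.}
Lowering the first coordinate and raising the last $2K+1$ raises $F$ by more than $2K$. Hence all but $2K$ of the weights lie in $[\kappa,1]$, where $\kappa=1/(2K+1)$.

Fix a small $\varepsilon>0$, and put $t=\lceil K\varepsilon n/(\kappa\lambda)\rceil$ and $t'=\lceil t\varepsilon/\kappa\rceil$. Then $2t+t'<n/(2K)$. Suppose that $3t$ consecutive weights lie in an interval of length $\varepsilon$. Raise the first $t$ of these coordinates, lower the last $t$, and lower $t'$ other coordinates of weight at least $\kappa$. This does not increase $w\cdot x$. But it raises $F$ by at least $4rt^2-2Kt'=(2+o(1))Kt'$, which tends to infinity. This contradicts the comparison.

It follows that, along a subsequence, $p\sum_i\delta_{w_i}$ converges weakly to a measure $\nu$ on $[\kappa,1]$ of mass $\lambda$ with bounded density.

\medskip
\noindent\textbf{The Poisson limit.}
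Let $\mathcal H$ be the space of continuous real functions $\mu$ on $[0,1]$ with $\int u\,\mu(u)\,d\nu(u)=0$. Put
\[
\rho(t)=\exp\int(\cos tu-1)\,d\nu(u),\qquad \phi_\mu(t)=\int\mu(u)\sin(tu)\,d\nu(u).
\]
We have $\phi_\mu(t)=O(t)$, and $\phi_\mu\in L^2$ by Plancherel's theorem. So $\int_0^\infty|\phi_\mu|\,dt/t<\infty$.

Let $\mu\in\mathcal H$ with $|\mu|\le1$. Choose points $x$ for which $p\sum_ix_i\delta_{w_i}\to\mu\,d\nu$ weakly; independent signs with means $\mu(w_i)$ do this almost surely. Then $w\cdot x=o(n)$, so changing $o(n)$ coordinates reverses the sign of $w\cdot x$. By \eqref{eq:stat}, $F(x)=o(n)$. In other words, $\E[\sgn(w\cdot z)\mid x]\to0$.

Given $x$, the characteristic function of $w\cdot z$ tends to $\rho\,e^{\mathrm i\phi_\mu}$. This is the characteristic function of a compound Poisson law whose only atom is the mass $e^{-\lambda}$ at $0$. Since $\Pr[z=0]\to e^{-\lambda}$, the expected signs converge too. The formula $\sgn u=\frac2\pi\int_0^\infty\sin(tu)\,dt/t$ now gives
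\[
\int_0^\infty\rho(t)\sin\phi_\mu(t)\,\frac{dt}t=0.
\]
Replace $\mu$ by $s\mu$ and expand in powers of $s$. We get $\int_0^\infty\rho\,\phi_\mu^{2k+1}\,dt/t=0$ for all $k\ge0$ and all $\mu\in\mathcal H$. By polarization,
\begin{equation}\label{eq:moments}
\int_0^\infty\rho\,\phi_{\mu_0}^{2k}\,\phi_\mu\,\frac{dt}t=0\qquad(\mu_0,\mu\in\mathcal H).
\end{equation}

\medskip
\noindent\textbf{Large powers.}
Fix $\mu_0\in\mathcal H$ with $\mu_0\,d\nu\ne0$. The function $\phi_{\mu_0}$ is analytic and not identically zero, and it vanishes at $0$ and at infinity. So its absolute value attains its maximum on $(0,\infty)$ at finitely many points $t_j$. Along a subsequence of $k\to\infty$, the probability measures proportional to $\rho\,\phi_{\mu_0}^{2k}\,dt/t$ converge to a probability measure $\sum\pi_j\delta_{t_j}$.

By \eqref{eq:moments}, the function $\sum\pi_j\sin(t_ju)$ is orthogonal to $\mathcal H$ in $L^2(\nu)$. So it equals $\gamma u$ for some $\gamma$ and $\nu$-almost all $u$, and then for all real $u$ by analyticity. Boundedness gives $\gamma=0$. Differentiating at $0$ gives $\gamma=\sum\pi_jt_j>0$, a contradiction.
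\end{proof}

\begin{theorem}\label{thm:window}
There is an absolute constant $C$ with the following property. For every $\Lambda>0$ there is $n_0(\Lambda)$ such that, if $n\ge n_0(\Lambda)$ and $Cn^{-2}\le p\le\Lambda/n$, then no weighted majority is a maximizer. In fact, every weighted majority is strictly improved by negating its values at some antipodal pair of points.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sparse}, there is $C$ such that no triple with $Cn^{-2}\le p\le1/(Cn)$ is stationary. By Lemma~\ref{lem:poisson}, for large $n$ no triple with $1/(Cn)\le p\le\Lambda/n$ is stationary. Apply Lemma~\ref{lem:exchange} at a pair $\pm x$ where \eqref{eq:stat} fails.
\end{proof}

In particular, for each sufficiently small fixed $p$, no weighted majority is optimal in any dimension $n$ with $\sqrt{C/p}\le n\le1/p$.

\appendix
\section*{Appendix A}
\small

\paragraph{The count for $n=12$.}
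Outside the four middle coordinates, the entries of $b$ are $\pm5,\pm7,\pm9,\pm11$. They sum to zero, so $2B(y)$ is the sum of the entries at which $y_i=1$. The six sums of two distinct elements of $\{5,7,9,11\}$ are
\[
12,\ 14,\ 16,\ 16,\ 18,\ 20.
\]
If at least three of four entries have the same sign, their sum has absolute value at least $21-11=10$. So four entries with sum $0$ or $4$ consist of a positive pair and a negative pair.

\textbf{Case $M(0,0)$}: we count four entries with sum $0$. The two pair sums are equal, which gives $1+1+4+1+1=8$.
\textbf{Case $M(0,2)$}: we count four entries with sum $4$. The pair sums are $(16,12)$, $(18,14)$ or $(20,16)$, which gives $2+1+2=5$.
\textbf{Case $M(4,0)$}: we count six entries with sum $0$. The two omitted entries are opposite, which gives $4$.
Hence $u=8$ and $v=4+5=9$.

\paragraph{Proof of Lemma~\ref{lem:llt}.}
The pair $(S,B)(x_J)$ lies in a coset of the lattice generated by $(0,1)$ and $(2,\frac12)$. The required value $\zeta=(0,\ell)-(S,B)(x_{J^c})$ lies in the same coset. By Fourier inversion its probability is
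\[
\frac1{2\pi^2}\int_{|t_1|\le\pi/2}\int_{|t_2|\le\pi}e^{-\mathrm it\cdot\zeta}\prod_{j\in J}\cos\bigl(t_1+\tfrac14t_2b_j\bigr)\,dt_2\,dt_1.
\]
On this domain, for large $n$ and some $c=c(\alpha,\beta)>0$,
\begin{equation}\label{eq:sines}
\sum_{j\in J}\sin^2\bigl(t_1+\tfrac14t_2b_j\bigr)\ge cn\min\{1,\ t_1^2+n^2t_2^2\}.
\end{equation}
Indeed, summing a geometric series shows that the left side is $|J|/2+O(1/|t_2|)$. This settles $|t_2|\ge K/n$ for a large constant $K$. For $|t_2|\le K/n$, the left side equals
\[
n\int_\alpha^\beta\sin^2\bigl(t_1+\tfrac14nt_2(1-2s)\bigr)\,ds+O(t_1^2+n^2t_2^2).
\]
As a function of $(t_1,nt_2)$ on a compact rectangle, the integral vanishes only at the origin, where its Hessian is positive definite. This proves \eqref{eq:sines}.

Substitute $t=(n^{-1/2}\tau_1,n^{-3/2}\tau_2)$. The product of cosines converges pointwise to the characteristic function of the centered Gaussian density $\varphi_{\alpha,\beta}$ with covariance $\int_\alpha^\beta(1,\frac{1-2s}4)^{\otimes2}\,ds$. By \eqref{eq:sines} and $|\cos\theta|\le e^{-\frac12\sin^2\theta}$, it also converges in $L^1$, when extended by zero outside the domain. So, uniformly in $\zeta$, the probability is
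\[
2n^{-2}\bigl(\varphi_{\alpha,\beta}(n^{-1/2}\zeta_1,n^{-3/2}\zeta_2)+o(1)\bigr).
\]
For $(\alpha,\beta)=(0,1)$ the covariance is $\mathrm{diag}(1,\frac1{48})$, so $\varphi_{0,1}(0)=2\sqrt3/\pi$. The lemma follows with $\psi_{\alpha,\beta}=\varphi_{\alpha,\beta}/\varphi_{0,1}(0)$. \qed

\end{document}
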